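# A Short Proof that Generalised Blurring Mean-Shift Preserves Gaussian Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalised Gaussian blurring mean-shift (GGBMS) clusters a dataset by repeatedly filtering it with a function $\phi$ of its random-walk matrix. Its convergence theory rests on a theorem of Carreira-Perpiñán: a Gaussian dataset stays Gaussian, keeps its mean, and is rescaled separately along each principal axis. We prove this theorem with one integration by parts, which shows that the principal coordinates are eigenfunctions of the random walk. The proof treats all dimensions, all covariances and all real functions $\phi$ with $\phi(1)=1$ at once. It needs no posterior distribution, Taylor expansion, differential equation or separate treatment of explicit and implicit updates. We also prove the uniqueness of the implicit update, which the original argument asserts and which holds only under a growth condition.

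---

Gaussian blurring mean-shift (GBMS) [6, 5, 1] moves every point of a dataset to a local average of the data, with weights given by a Gaussian kernel of bandwidth $\sigma>0$, and then repeats this on the new dataset. With the points stored as the rows of $\mathbf X$, one step is $\tilde{\mathbf X}=\mathbf P\mathbf X$, where $\mathbf P$ is the random-walk matrix of the Gaussian affinities. Carreira-Perpiñán [2] introduced the generalised step $\tilde{\mathbf X}=\phi(\mathbf P)\mathbf X$. His main theorem [2, theorem A.1] describes its effect on a continuous Gaussian dataset, and so reduces questions of convergence to a scalar recurrence.

The proof in [2] reduces the problem to one dimension, computes a posterior distribution, and then works through the types of update. We observe that none of these steps is needed. On a Gaussian dataset, *the centred principal coordinates are themselves eigenfunctions of $\mathbf P$*, so any function of $\mathbf P$ can only rescale them.

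We first fix the meaning of the update for a continuous dataset (section 1). We then describe the result and its consequences for convergence (section 2), and compare the proof with earlier ones (section 3). The appendix contains the complete proofs.

## 1. GGBMS for a continuous dataset

As in [2], the dataset is a random vector $\mathbf X\in\mathbb R^D$ with distribution $q$, and sums over points become integrals. The affinity and the (unnormalised) kernel density estimate are

$$w(\mathbf x,\mathbf y)=e^{-\|\mathbf x-\mathbf y\|^2/2\sigma^2},\qquad p(\mathbf x)=\int w(\mathbf x,\mathbf y)\,dq(\mathbf y)\in(0,1].$$

The random-walk matrix becomes the operator

$$(\mathbf Pg)(\mathbf x)=\frac1{p(\mathbf x)}\int w(\mathbf x,\mathbf y)\,g(\mathbf y)\,dq(\mathbf y). \tag{1}$$

We work in the space $H$ of complex functions with $\|g\|^2=\int|g|^2p\,dq<\infty$, identifying functions that agree $q$-almost everywhere. Since $p\le1$, this space contains every $g$ for which $g(\mathbf X)$ has finite variance.

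For $\phi:[0,1]\to\mathbb R$, the operator $\phi(\mathbf P)$ has its usual meaning, which is also that of [2, section 3]. It is linear, and for $\lambda\in[0,1]$

$$\mathbf Pg=\lambda g\quad\Longrightarrow\quad\phi(\mathbf P)g=\phi(\lambda)g. \tag{2}$$

Eigenfunctions with distinct eigenvalues are linearly independent, so (2) defines $\phi(\mathbf P)$ unambiguously on finite sums of them, with no regularity assumption on $\phi$. The update is $\tilde{\mathbf X}=\mathbf f(\mathbf X)$, where $\mathbf f=\phi(\mathbf P)\mathbf x$ results from applying $\phi(\mathbf P)$ to each coordinate function. That the coordinates are finite sums of eigenfunctions is part of what we prove.

The particular updates of [2] can also be defined without reference to eigenfunctions:

**Explicit, implicit and rational:** $\mathbf f$ solves $A(\mathbf P)\mathbf f=B(\mathbf P)\mathbf x$, where $A,B$ are real polynomials and $\phi=B/A$. Here $A$ has no zeros in $[0,1]$, so that the quotient is defined there. Explicit updates have $A=1$. The implicit update has $A(\lambda)=1+\eta-\eta\lambda$ and $B=1$, with $\eta>0$.

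**Exponential:** $\mathbf f=\sum_{i\ge0}(-\eta)^i(\mathbf I-\mathbf P)^i\mathbf x/i!$, with $\phi(\lambda)=e^{-\eta(1-\lambda)}$.

Proposition A.2 shows that these definitions give the same $\mathbf f$ as (2).

## 2. Analysis of a Gaussian cluster and its convergence

Let the dataset be Gaussian and let $\phi(1)=1$. The appendix establishes the following.

- The update fixes the mean and is linear about it. Along a principal axis with standard deviation $s$, it multiplies the centred coordinate by $\phi(r)$, where
$$r=r(s)=\frac{s^2}{s^2+\sigma^2}. \tag{3}$$
The new dataset is therefore Gaussian, with the same mean and axes, and with standard deviation $|\phi(r)|\,s$ along that axis.

- If $\phi$ is continuous and $|\phi|<1$ on $(0,1)$, repeated updates shrink the cluster to its mean. The behaviour of $\phi$ near $0$ determines the order of convergence. This recovers the orders found in [2] (table 1).

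| Method | $\phi(r)$ | step size | order | asymptotic constant |
|---|---|---|---|---|
| explicit-$\eta$ | $1-\eta+\eta r$ | $\eta\in(0,2)\setminus\{1\}$ | $1$ | $\lvert1-\eta\rvert$ |
| explicit-$\eta$ | $2r-1$ | $\eta=2$ | sublinear | $1$ |
| explicit-$n$ (GBMS if $n=1$) | $r^n$ | $n=1,2,\dots$ | $2n+1$ | $\sigma^{-2n}$ |
| implicit-$\eta$ | $1/(1+\eta-\eta r)$ | $\eta>0$ | $1$ | $1/(1+\eta)$ |
| exponential-$\eta$ | $e^{-\eta(1-r)}$ | $\eta>0$ | $1$ | $e^{-\eta}$ |

Table 1. Convergence of a principal standard deviation, unless it reaches zero in finitely many steps.

## 3. Related work

The blurring update is due to Fukunaga and Hostetler [6], and Cheng [5] studied its convergence. The Gaussian calculation for plain GBMS, $\phi(r)=r$, is in [1]. It appears again in Chen [4], who completes the square in matrix form, and in the review given by Yamasaki and Tanaka [11, section 3.4]. Castin et al. [3] use a similar calculation for self-attention dynamics. For general updates, the only earlier proof we know is that of [2].

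Our ingredients are known. The closest work is by Nadler et al. [7, sections 5.1–5.2], who studied the random walk on Gaussian data in the setting of diffusion maps. They evaluate $p$, pass to a symmetrised operator, give its eigenvalues $1,r,r^2,\dots$ and eigenfunctions in one dimension, and take products in higher dimensions. Our identity (5) is the degree-one case of their result, and is also the GBMS formula of [1] read as an eigenvalue equation. We derive it from scratch by Gaussian integration by parts, the device behind Stein's identity [9]. Viewing a smoothing filter through its action on eigenvalues goes back at least to Taubin [10]. It is used for finite matrices in [2, section 3], though not in the proof of the Gaussian theorem. Rule (2) is also satisfied by the functional calculus of self-adjoint operators [8, theorem VII.2], which we do not need. The two inequalities in proposition A.2 are standard for Gaussian affinities.

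Our contribution is to combine these ideas into a proof of the general theorem. It differs from that of [2] in four ways. (1) It works directly in $D$ dimensions, so it does not have to show that the update commutes with rigid motions or that the dimensions separate. (2) It evaluates no Gaussian integral: neither the density estimate nor the posterior is computed. (3) It has no cases depending on $\phi$. In particular, the change of variables, Taylor series, moment expansion and infinite-order differential equation used for the implicit update all disappear. (4) It covers every $\phi$ allowed by the statement, whereas [2] works out the explicit and implicit updates and refers to polynomials for the rest.

The argument of [2] for the implicit update also asserts that its equation has a unique solution. We prove this in $H$, and show by an example that some such restriction is necessary.

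## 4. Conclusion

All GGBMS updates preserve Gaussian clusters for the same reason. The mean and the centred principal coordinates decompose the dataset into eigenfunctions of its own random walk. The condition $\phi(1)=1$ keeps the mean fixed, and the values $\phi(r)$ rescale the axes. Like the original theorem, this result concerns a continuous Gaussian dataset and makes no claim about finite samples.

## A. Proofs for the Gaussian case

Let $q=\mathcal N(\boldsymbol\mu,\boldsymbol\Sigma)$, where $\boldsymbol\Sigma$ may be singular. Let $\mathbf u_1,\dots,\mathbf u_D$ be orthonormal eigenvectors of $\boldsymbol\Sigma$, with eigenvalues $s_1^2,\dots,s_D^2$. Write $r_k=r(s_k)$, and let $\ell_k(\mathbf x)=\mathbf u_k^T(\mathbf x-\boldsymbol\mu)$ be the centred principal coordinates.

**Theorem A.1.** *Let $\mathbf X\sim\mathcal N(\boldsymbol\mu,\boldsymbol\Sigma)$, and let $\phi:[0,1]\to\mathbb R$ be any function with $\phi(1)=1$. Then the update $\mathbf f=\phi(\mathbf P)\mathbf x$ is*

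$$\mathbf f(\mathbf x)=\boldsymbol\mu+\sum_{k=1}^D\phi(r_k)\,\ell_k(\mathbf x)\,\mathbf u_k. \tag{4}$$

*Hence $\tilde{\mathbf X}=\mathbf f(\mathbf X)$ is Gaussian with mean $\boldsymbol\mu$, and its components along the $\mathbf u_k$ are independent, with standard deviations $|\phi(r_k)|\,s_k$.*

*Proof.* We claim that

$$\mathbf P\ell_k=r_k\ell_k. \tag{5}$$

If $s_k=0$, then $\ell_k=0$ on the support of $q$ and both sides vanish. Otherwise $\mathbf u_k$ is parallel to that support, an affine subspace on which $q$ has density $q(\mathbf y)\propto\exp\bigl(-\sum_{j:\,s_j>0}\ell_j(\mathbf y)^2/2s_j^2\bigr)$. Fix $\mathbf x$ and differentiate in $\mathbf y$ along $\mathbf u_k$:

$$\partial_{\mathbf u_k}\bigl[w(\mathbf x,\mathbf y)q(\mathbf y)\bigr]=\left(\frac{\ell_k(\mathbf x)-\ell_k(\mathbf y)}{\sigma^2}-\frac{\ell_k(\mathbf y)}{s_k^2}\right)w(\mathbf x,\mathbf y)q(\mathbf y).$$

Integrate over the support. The left side gives $0$, because $wq$ has Gaussian decay. Dividing by $p(\mathbf x)$ leaves $(\ell_k-\mathbf P\ell_k)/\sigma^2=\mathbf P\ell_k/s_k^2$, which is (5).

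Since also $\mathbf P1=1$, the identity

$$\mathbf x=\boldsymbol\mu\cdot1+\sum_{k=1}^D\ell_k(\mathbf x)\,\mathbf u_k \tag{6}$$

writes each coordinate as a sum of eigenfunctions. Applying (2) to it gives (4). The last assertion follows because the $\ell_k(\mathbf X)$ are independent $\mathcal N(0,s_k^2)$ variables. $\square$

This completes the proof of the theorem. We next check that (4) is also the result when the update is defined by a linear system or a series.

**Proposition A.2.** *For the exponential update, the series in section 1 converges to (4). For the explicit, implicit and rational updates, (4) is the unique solution of $A(\mathbf P)\mathbf f=B(\mathbf P)\mathbf x$ with components in $H$.*

*Proof.* **Existence.** If $\mathbf Pg=\lambda g$ with $\lambda\in[0,1]$, the series applied to $g$ sums to $e^{-\eta(1-\lambda)}g$. Likewise, for $\phi=B/A$ we have $A(\mathbf P)\,\phi(\lambda)g=B(\lambda)g=B(\mathbf P)g$. Apply this to each term of (6).

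**Uniqueness.** By Cauchy–Schwarz, $p(\mathbf x)\,(\mathbf P|g|)(\mathbf x)^2\le\int w(\mathbf x,\mathbf y)|g(\mathbf y)|^2dq(\mathbf y)$. Integrating against $dq(\mathbf x)$ gives

$$\|\mathbf Pg\|\le\bigl\|\mathbf P|g|\bigr\|\le\|g\|, \tag{7}$$

so $\mathbf P$ maps $H$ to itself. The convolution formula for Gaussians gives $w(\mathbf x,\mathbf y)=c\int_{\mathbb R^D} w(\mathbf z,\mathbf x)^2w(\mathbf z,\mathbf y)^2d\mathbf z$ with $c=(\pi\sigma^2/2)^{-D/2}$. Therefore

$$\langle\mathbf Pg,g\rangle=\iint w(\mathbf x,\mathbf y)\,g(\mathbf y)\overline{g(\mathbf x)}\,dq(\mathbf y)\,dq(\mathbf x)=c\int\left|\int w(\mathbf z,\mathbf y)^2g(\mathbf y)\,dq(\mathbf y)\right|^2d\mathbf z\ge0. \tag{8}$$

Fubini's theorem applies because $\langle\mathbf P|g|,|g|\rangle<\infty$ by (7). By (7) and (8), every eigenvalue of $\mathbf P$ in $H$ lies in $[0,1]$. Factoring $A$ over $\mathbb C$ writes $A(\mathbf P)$ as a nonzero constant times a product of operators $\mathbf P-\alpha\mathbf I$ with $\alpha\notin[0,1]$. Each of these is injective, and hence so is $A(\mathbf P)$. $\square$

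**A growth condition is necessary.** Take $D=1$, $\mu=0$ and $s=\sigma=\eta=1$. The implicit equation is then $2f-\mathbf Pf=x$, and $w(x,y)q(y)/p(x)=\pi^{-1/2}e^{-(y-x/2)^2}$. For $h(x)=e^{3x^2/4}$,

$$(\mathbf Ph)(x)=\pi^{-1/2}e^{3x^2/4}\int_{-\infty}^\infty e^{-(y-2x)^2/4}\,dy=2h(x).$$

Thus $f(x)=\tfrac23x+Ch(x)$ solves the equation for every constant $C$. For $C\ne0$, the variable $f(X)$ has no finite mean. The theorem must therefore be read as excluding such solutions, as the space $H$ does.

**Convergence and its order.** By theorem A.1, every iterate is Gaussian with the same axes, and along each axis $s^{(\tau+1)}=|\phi(r(s^{(\tau)}))|\,s^{(\tau)}$. Suppose $\phi$ is continuous and $|\phi|<1$ on $(0,1)$. Then the sequence is nonincreasing, and its limit satisfies $s=|\phi(r(s))|\,s$, which forces $s=0$. Suppose further that $\phi(r)\sim a\,r^m$ as $r\to0$, with $a\neq0$ and $m\ge0$, and that no $s^{(\tau)}$ is zero. Since $r(s)\sim s^2/\sigma^2$ as $s\to0$,

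$$\lim_{\tau\to\infty}\frac{s^{(\tau+1)}}{(s^{(\tau)})^{2m+1}}=\frac{|a|}{\sigma^{2m}}.$$

Reading off $a$ and $m$ for each method gives table 1.
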